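# Additivity Thresholds for the Rényi-*p* Entanglement of Purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi entanglement of purification is governed by a constrained output norm $\upsilon_p$ of a completely positive map. Faraji and Baghali Khanian proved that $\upsilon_2$ is multiplicative under tensor powers of the transpose-depolarizing channel $\Gamma_t$, and of every map obeying an algebraic criterion. We ask how far this extends to other orders $1<p<\infty$, taking $\Gamma_t$ in dimension $d\ge3$. First, tensor powers of $\Gamma_t$ remain multiplicative for $p\le\max\{2,d/4\}$. For the Werner–Holevo channel they are not multiplicative once $p$ is large, and $p\ge d^2\ln(2d^2)$ suffices when $d\ge9$. Second, in large dimension, multiplicativity with every other map ends much earlier. For the Werner–Holevo channel and $p\ge2$, we locate the transition at $p=\log_2d+\log_2\log_2d+o(1)$. For $d=3$ this property holds at $p=2$ and at no other order. Finally, at every $p\ne2$ some channel obeying the criterion violates multiplicativity on two copies.

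## I. Introduction and Problem Statement

The entanglement of purification of Terhal, Horodecki, Leung and DiVincenzo [2] is the least entanglement carried by a purification of a bipartite state. Faraji and Baghali Khanian [1] expressed its Rényi version through a norm. Let $\Phi_d$ be the maximally entangled state. For a completely positive (CP) map $\mathcal N$ with input $A\simeq\mathbb C^d$, put
$$
\upsilon_p(\mathcal N)=\sup_{\Lambda\ \mathrm{CPTP}}\|(\mathcal N\otimes\Lambda)(\Phi_d)\|_p=\sup_{\sigma_{AE}\ge0,\ \sigma_A=I/d}\|(\mathcal N\otimes\mathrm{id}_E)(\sigma)\|_p .
$$
If $(\mathcal N\otimes\mathrm{id})(\Phi_d)$ is a state, purified by a system $C$, then the Rényi entanglement of purification between the output of $\mathcal N$ and $C$ is $\frac p{1-p}\log\upsilon_p(\mathcal N)$. Additivity of the former is therefore multiplicativity of $\upsilon_p$.

The central example of [1] is the transpose-depolarizing channel
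$$
\Gamma_t(X)=tX^T+(1-t)\operatorname{Tr}(X)\frac Id,\qquad-\frac1{d-1}\le t\le\frac1{d+1},
$$
whose left endpoint is the Werner–Holevo channel $\Gamma_{\rm WH}$. More generally, [1] considers the criterion
$$
\mathcal N^\dagger\circ\mathcal N=a\,\mathrm{id}+b\operatorname{Tr}[\cdot]\,I,\qquad a,b\ge0,\tag{1}
$$
and proves that it implies
$$
\upsilon_2(\mathcal N^{\otimes n})^2=\max\{a+b/d,\ a/d+b\}^n\qquad\text{for all }n.\tag{2}
$$
In particular, $\upsilon_2(\Gamma_t^{\otimes n})=d^{-n/2}$ for $d\ge3$.

For the unconstrained norm $\nu_p(\Psi)=\max_{\|v\|=1}\|\Psi(vv^\dagger)\|_p$, the dependence on $p$ has a long history. The Werner–Holevo channel is multiplicative for $p\le2$ [4] but not for large $p$ [3]. Giovannetti, Lloyd and Ruskai conjectured that it is multiplicative when $d\ge2^{p-1}$ [5]. General counterexamples exist for every $p>1$ [6].

Less is known about the entanglement of purification. At order one it is additive on antisymmetric states [7] and non-additive on some two-qubit Werner states [8–10]. Classical two-qubit states can be non-additive below order one, and are additive with classical partners from order two on [11]. Tensor powers of the symmetric Werner state are additive at order two [12]. We know of no earlier result on $\upsilon_p(\Gamma_t)$ for $p>2$.

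We study two forms of multiplicativity. Besides tensor powers, we call $\mathcal N$ *strongly multiplicative* at $p$ if $\upsilon_p(\mathcal N\otimes\Omega)=\upsilon_p(\mathcal N)\upsilon_p(\Omega)$ for every CP map $\Omega$. Throughout, $1<p<\infty$, all systems are finite dimensional, and $\Gamma_t$ acts in dimension $d\ge3$.

We obtain three results. First,
$$
\upsilon_p(\Gamma_t^{\otimes n})=d^{\,n(1/p-1)}\qquad\text{for all }n\text{ and }p\le\max\{2,d/4\}.
$$
Multiplicativity under tensor powers fails for $\Gamma_{\rm WH}$ at all sufficiently large $p$, and for $d\ge9$ at all $p\ge d^2\ln(2d^2)$. We do not determine the exact threshold between these bounds.

Second, for strong multiplicativity our bounds match asymptotically. There are explicit orders
$$
p_d^-\le p_d^+,\qquad p_d^\pm=\log_2d+\log_2\log_2d+o(1),
$$
such that every $\Gamma_t$ is strongly multiplicative for $2\le p\le p_d^-$, while $\Gamma_{\rm WH}$ is not for any $p>p_d^+$. For $d=3$, the channel $\Gamma_{\rm WH}$ is strongly multiplicative exactly at $p=2$.

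Third, criterion (1) implies strong multiplicativity at $p=2$. At any other order it does not even imply multiplicativity on two copies.

Section II treats tensor powers, Section III arbitrary partners, and Section IV the criterion. Section V lists what remains open.

We omit identity maps on spectator systems. We write $D(X)=\operatorname{Tr}(X)I/d$ and $\Delta_t=t\,\mathrm{id}+(1-t)D$, so that $\Gamma_t(X)=\Delta_t(X^T)$. We also put
$$
\varphi_p(x)=|1+x|^p-1-px .
$$
The supremum defining $\upsilon_p$ is attained with $\dim E=d^2$. This is Proposition 1 of [1], whose proof uses only convexity and isometric invariance of the norm.

## II. Multiplicativity of $\upsilon_p(\Gamma_t)$ under Tensor Powers

### A. Reduction to a scalar inequality

Both of our upper bounds for $\Gamma_t$ rest on the following case of Heinävaara's theorem on tracial joint spectral measures. It is Theorem 1.4 of [13] with $f(s)=s_+^p$, after rescaling the measure.

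**Lemma 1** (Heinävaara). *For Hermitian matrices $B,K$ there is a positive measure $\mu$ on $\mathbb R^2$ such that*
$$
\operatorname{Tr}(xB+yK)_+^p=\int(xb+yk)_+^p\,d\mu(b,k)\qquad\text{for all real }x,y .
$$

The same identity then holds for $|\cdot|^p$. Since $|b|^p+|k|^p$ is integrable, it may be differentiated once under the integral.

We use this to compare $\Delta_t$ with a random erasure, in the spirit of Samorodnitsky's inequality for noisy functions [14]. Note that $\Delta_t$ need not be completely positive.

**Lemma 2** (One-site comparison). *Let $2\le p\le d/4$ and $-\frac1{d-1}\le t\le\frac1{d+1}$. Every Hermitian $M$ on $A\otimes R$ satisfies*
$$
\operatorname{Tr}|\Delta_t(M)|^p\le\frac d{d+1}\operatorname{Tr}|D(M)|^p+\frac1{d+1}\operatorname{Tr}|M|^p .
$$

*Proof.* Put $B=D(M)$, $K=M-B$ and $h(s)=\operatorname{Tr}|B+sK|^p$. Since $B$ acts trivially on $A$ and $\operatorname{Tr}_AK=0$, we have $h'(0)=0$.

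Appendix A shows that $\varphi_p(tx)\le\varphi_p(x)/(d+1)$ for all real $x$. Take $x=k/b$ and multiply by $|b|^p$. The resulting inequality extends to $b=0$ by continuity. Integrating it against $\mu$ gives
$$
h(t)-h(0)-th'(0)\le\frac{h(1)-h(0)-h'(0)}{d+1}.\qquad\blacksquare
$$

### B. Multiplicativity up to $p=d/4$

The maps $X\mapsto\operatorname{Tr}(X)I\pm X^T$ are CP. Applying them on $E$ to $\sigma_{AE}\ge0$ gives $\pm\sigma^{T_E}\le\sigma_A\otimes I$. Since $\sigma^{T_A}$ is the transpose of $\sigma^{T_E}$,
$$
\sigma\ge0,\ \ \sigma_A=I\quad\Longrightarrow\quad\|\sigma^{T_A}\|_\infty\le1 .\tag{3}
$$

**Theorem 3** (Multiplicativity beyond $p=2$). *Let $d\ge3$ and $1<p\le\max\{2,d/4\}$. For every $t$ in the CP range and every $n$,*
$$
\upsilon_p(\Gamma_t^{\otimes n})=d^{\,n(1/p-1)}=\upsilon_p(\Gamma_t)^n .
$$

*Proof.* A constant channel $\Lambda$ with pure output attains this value. The upper bound says that every output has Rényi entropy at least $n\log d$. Rényi entropies decrease with $p$, so (2) covers $p\le2$.

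Now let $2\le p\le d/4$. Take $\sigma\ge0$ on $A^nE$ with $\sigma_{A^n}=I$, and let $S$ be its partial transpose on $A^n$. For $J\subseteq[n]$, let $D_J$ apply $D$ at the sites in $J$, and put $w_J=d^{|J|}/(d+1)^n$. Applying Lemma 2 at each site in turn,
$$
\operatorname{Tr}\big(\Gamma_t^{\otimes n}(\sigma)\big)^p=\operatorname{Tr}|\Delta_t^{\otimes n}(S)|^p\le\sum_Jw_J\operatorname{Tr}|D_J(S)|^p .
$$
The operator $D_J(S)$ is the partial transpose of $D_J(\sigma)$, so it is a contraction by (3). We may therefore lower the exponent from $p$ to $2$. Partial transposition preserves the $2$-norm, and each $D_J$ is an orthogonal projection. Hence the last sum is at most
$$
\sum_Jw_J\operatorname{Tr}D_J(\sigma)^2=\operatorname{Tr}\big[\sigma\,\Delta_{1/(d+1)}^{\otimes n}(\sigma)\big]=\|\Delta_\lambda^{\otimes n}(\sigma)\|_2^2,\qquad\lambda=(d+1)^{-1/2}.
$$
The channel $\Delta_\lambda$ satisfies (1) with $a=b=1/(d+1)$. By (2), the right side is at most $d^{2n}d^{-n}=d^n$. Replacing $\sigma$ by $\sigma/d^n$ proves the claim. $\blacksquare$

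### C. Failure for large $p$

Many copies allow one to relax the constraint on the marginal. The next lemma is a Rényi variant of the covering arguments in [2, 8].

**Lemma 4** (Releasing the marginal). *If $\upsilon_p(\Gamma_t^{\otimes n})=\upsilon_p(\Gamma_t)^n$ for all $n$, then every $\rho_{AE}\ge0$ satisfies*
$$
\|\Gamma_t(\rho)\|_p\le d^{1-1/p}\,\upsilon_p(\Gamma_t)\,\|\rho_A\|_p .\tag{4}
$$

*Proof.* By unitary covariance, assume that $\rho_A$ is diagonal, and let $\rho\ne0$. There are at most $\theta=(n+1)^d$ type classes $Z\subseteq\mathbb Z_d^n$. Let $P_Z$ be their projectors on $A^n$, and put $\rho_Z=P_Z\rho^{\otimes n}P_Z$. The pinching inequality $\rho^{\otimes n}\le\theta\sum_Z\rho_Z$ gives a class with
$$
\|\Gamma_t^{\otimes n}(\rho_Z)\|_p\ge\theta^{-2}\|\Gamma_t(\rho)\|_p^n .
$$
The marginal of $\rho_Z$ is $rP_Z$ for some $r>0$, and $r|Z|^{1/p}\le\|\rho_A\|_p^n$.

Choose $N=\lceil d^n/|Z|\rceil$ independent uniform translates of $Z$. The number $Y$ of translates containing a given string is binomial with mean at most $2$, so $\mathbb Ee^Y\le e^{2(e-1)}<e^4$. By a union bound, some choice covers every string at most $\ell=n\ln d+4$ times.

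Add the corresponding shifted copies of $\rho_Z$, with orthogonal flags in $E$, and divide by $\ell rd^n$. The marginal of the result is at most $I/d^n$. Adding a positive operator makes it equal to $I/d^n$ and cannot decrease the output norm. Thus
$$
\upsilon_p(\Gamma_t^{\otimes n})\ge\frac{N^{1/p}\|\Gamma_t(\rho)\|_p^n}{\ell rd^n\theta^2}\ge\frac1{\ell\theta^2}\left(d^{1/p-1}\frac{\|\Gamma_t(\rho)\|_p}{\|\rho_A\|_p}\right)^n .
$$
Take $n$th roots and let $n\to\infty$. $\blacksquare$

Write $\mathcal W=(d-1)\Gamma_{\rm WH}$, so that $\mathcal W(X)=\operatorname{Tr}(X)I-X^T$. Let $\phi\in A\otimes E$ be a unit vector with Schmidt weights $s_1\ge\dots\ge s_d$. In suitable orthonormal bases,
$$
\mathcal W(\phi\phi^\dagger)=\sum_{i<j}w_{ij}w_{ij}^\dagger,\qquad w_{ij}=\sqrt{s_j}\,|i,j\rangle-\sqrt{s_i}\,|j,i\rangle .\tag{5}
$$
The $w_{ij}$ are orthogonal, so this operator has norm $s_1+s_2\le1$.

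**Lemma 5** (The top of the spectrum). *For $\sigma\ge0$ with $\sigma_A=I$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W=\mathcal W(\sigma)$.*

*(a) For some $\sigma$ we have $\lambda_1\ge L:=\frac12\big(d+\sqrt{(d-2)^2+4}\big)\ge d-1+\frac1{d-1}$.*

*(b) If $d\ge4$, then $\lambda_2\le d-1$. If also $\lambda_1>d-1$, then $\lambda_1\le d-1+\frac1{d-3}$, and the top eigenvector has $s_1\ge1-(d-3)^{-2}$.*

*(c) For every $d\ge3$, the eigenvalue $\lambda_1$ is simple whenever $\lambda_1\ge L$.*

*Proof.* (a) Take $\sigma=\xi\xi^\dagger+\sum_{k\ge3}|k,1\rangle\langle k,1|$ with $\xi=|1,1\rangle+|2,2\rangle$. The compression of $W$ to the span of $|2,1\rangle$ and $|1,2\rangle$ is $\begin{pmatrix}d-1&-1\\-1&1\end{pmatrix}$. Its top eigenvalue is $L$, and $(L-1)(L-d+1)=1$ with $L\le d$.

(b) Assume $\lambda_1>d-1$, since otherwise there is nothing to prove. Write $\sigma=\sum\sigma_{ab}\otimes|a\rangle\langle b|$ in an eigenbasis of $\sigma_E$, with $|1\rangle$ belonging to the top eigenvalue $d-\eta$. Since $W=I\otimes\sigma_E-\sigma^{T_A}$, (3) gives $\eta<2$. Splitting $E$ into $|1\rangle$ and its complement,
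$$
W=\begin{pmatrix}(d-1-\eta)I+K&C^\dagger\\C&G\end{pmatrix},\qquad K=(I-\sigma_{11})^T,\quad C=(-\sigma_{j1}^T)_{j\ge2}.
$$
Here $0\le K\le I$ and $\operatorname{Tr}K=\eta$. Positivity of $\sigma$ and $\sigma_{11}\le I$ give $\sigma_{j1}\sigma_{j1}^\dagger\le\sigma_{jj}$, hence $C^\dagger C\le K$. Also, $G$ is the image under $\mathcal W$ of a positive operator of trace $\eta$, so $G\le\eta I$ by (5).

Every two-dimensional subspace contains a unit vector $(x,z)$ with $x$ orthogonal to a top eigenvector of $K$. Then $\langle x,Kx\rangle\le\frac\eta2\|x\|^2$. For this vector,
$$
\langle W\rangle-(d-1)\le-\tfrac\eta2\|x\|^2+2\sqrt{\tfrac\eta2}\,\|x\|\|z\|-(d-1-\eta)\|z\|^2\le0,
$$
because $d-1-\eta\ge1$. So $\lambda_2\le d-1$.

The top eigenvector $(x,z)$ of $W$ satisfies $z=(\lambda_1-G)^{-1}Cx$, so $\|z\|\le\|x\|/(d-3)$. This gives $s_1\ge\|x\|^2\ge1-(d-3)^{-2}$. Since $K\le\eta I$, the first row of the eigenvalue equation gives
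$$
\lambda_1\|x\|^2\le(d-1)\|x\|^2+\|x\|\|z\|,
$$
which is the bound on $\lambda_1$.

(c) For $d\ge4$ use (b). For $d=3$, (2) gives $\operatorname{Tr}W^2\le12<2L^2$. $\blacksquare$

**Theorem 6** (Failure under tensor powers). *Let $d\ge3$. For every sufficiently large finite $p$ there is an $n$ with*
$$
\upsilon_p(\Gamma_{\rm WH}^{\otimes n})>\upsilon_p(\Gamma_{\rm WH})^n .
$$
*If $d\ge9$, this holds for every finite $p\ge d^2\ln(2d^2)$.*

*Proof.* Suppose that multiplicativity holds at $p$. Let $\sigma$ be a one-copy optimizer on $A\otimes\mathbb C^{d^2}$, scaled so that $\sigma_A=I$. Let $\phi$ be a top eigenvector of $W=\mathcal W(\sigma)$. By Lemma 5(a), $\operatorname{Tr}W^p\ge L^p$.

Equality holds in (4) at $\rho=\sigma$. Differentiate (4) along $\sigma+\epsilon\xi\xi^\dagger$ at $\epsilon=0^+$, for arbitrary $\xi$. As $\mathcal W$ is self-adjoint, this gives $\|\mathcal W(W^{p-1})\|_\infty\le\operatorname{Tr}W^p/d$. Using $W^{p-1}\ge\lambda_1^{p-1}\phi\phi^\dagger$ and (5), we obtain
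$$
d(s_1+s_2)\le\frac{\operatorname{Tr}W^p}{\lambda_1^{p-1}} .\tag{6}
$$

*Case 1: $d\ge9$ and $p\ge d^2\ln(2d^2)$.* Since $\ln\frac L{d-1}\ge d^{-2}$, we have $d(d-1)^p\le L^p/(2d)$. As $\operatorname{Tr}W=d(d-1)$, the eigenvalues not exceeding $d-1$ contribute at most a fraction $1/(2d)$ of $\operatorname{Tr}W^p$. Lemma 5(b) then gives $\lambda_1>d-1$ and $\lambda_1^p\ge(1-\frac1{2d})\operatorname{Tr}W^p$. Now (6) and Lemma 5(b) imply
$$
\Big(d-\frac12\Big)\Big(1-\frac1{(d-3)^2}\Big)\le d-1+\frac1{d-3},
$$
which is false for $d\ge9$.

*Case 2: any $d\ge3$.* Suppose that multiplicativity holds along a sequence $p\to\infty$. Pass to a subsequence on which $\sigma$ and $\phi$ converge. In the limit $\lambda_1\ge L$, so $\lambda_1$ is simple, and (6) becomes $d(s_1+s_2)\le\lambda_1$. On the other hand,
$$
\lambda_1=\operatorname{Tr}[\mathcal W(\phi\phi^\dagger)\sigma]\le d(s_1+s_2).
$$
So equality holds, and $\sigma$ is supported on the span of those $w_{ij}$ with $s_i+s_j=s_1+s_2$. Since $\sigma_A=I$, every index occurs in such a pair. Hence $s_2=\dots=s_d$.

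If $s_1=s_2$, then $\lambda_1=2<L$. Otherwise the support lies in the span of the $w_{1j}$. Every unit vector in that span has weight $s_2/(s_1+s_2)$ on $|1\rangle_A$, and this must equal $1/d$. Then $s_1=\frac12$ and $\lambda_1=d^2/(2d-2)<L$. Both alternatives are contradictions. $\blacksquare$

## III. Multiplicativity with an Arbitrary Partner

### A. Eliminating the partner

Following the potential capacities of Winter and Yang [15] and King's potential output purity [16], define
$$
\hat\upsilon_p(\mathcal N)=\sup_{\Omega\ne0\ \mathrm{CP}}\frac{\upsilon_p(\mathcal N\otimes\Omega)}{\upsilon_p(\Omega)} .
$$
Product inputs show that $\hat\upsilon_p\ge\upsilon_p$. Equality is strong multiplicativity.

The next proposition turns test maps into partners. Its proof combines teleportation with the conjugate-unitary idea of Hayden and Winter [6].

**Proposition 7** (The best partner). *For every CP map $\mathcal N$ with input $\mathbb C^d$,*
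$$
\hat\upsilon_p(\mathcal N)=\sup_\Psi\frac{\|(\mathcal N\otimes\Psi)(\Phi_d)\|_p}{\nu_p(\Psi)},
$$
*where $\Psi$ ranges over nonzero CP maps with input $\mathbb C^d$. The supremum defining $\hat\upsilon_p$ may be restricted to channels $\Omega$.*

*Proof.* *Step 1: upper bound.* Let $\Omega$ have input $R$, and let $\Lambda$ be a channel on the two reference systems $A'R'$. Put $\Psi(X)=(\Omega\otimes\Lambda)(X^{A'}\otimes\Phi^{RR'})$. The joint output is $(\mathcal N\otimes\Psi)(\Phi_d)$. For each unit vector $v$, the map $\Lambda(vv^\dagger\otimes\cdot)$ is a channel. Hence $\nu_p(\Psi)\le\upsilon_p(\Omega)$.

*Step 2: construction of the partner.* Fix $\Psi$. We may assume that it is a channel. Indeed, rescale it to be trace non-increasing and add the direct summand $(\operatorname{Tr}X-\operatorname{Tr}\Psi(X))I_N/N$. This does not decrease the numerator, and it changes $\nu_p$ by $o(1)$ as $N\to\infty$.

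For any $\eta>0$, Appendix B provides a unitary $U:H\otimes R\to F\otimes G$, with $H=\mathbb C^d$, whose blocks $U_i=U(|i\rangle\otimes\cdot)$ satisfy
$$
\Big|\operatorname{Tr}\Big[\Big(U_iU_j^\dagger-\frac{\delta_{ij}}dI\Big)(\alpha\otimes\beta)\Big]\Big|\le\eta\|\alpha\|_1\|\beta\|_1\tag{7}
$$
for all operators $\alpha$ on $F$ and $\beta$ on $G$. Put $\mathcal R(Y)=\operatorname{Tr}_GUYU^\dagger$ and define the channel
$$
\Omega(Y^R)=(\Psi\otimes\mathcal R)(\Phi_d^{H'H}\otimes Y^R).
$$

*Step 3: the joint value.* Let $\Lambda$ apply $\bar U:A'R'\to F'G'$ and discard $G'$. Compress the joint output to the vector $|\Phi\rangle^{FF'}$. Projecting $GG'$ onto $|\Phi\rangle$ as well can only decrease the resulting positive operator.

Through $U\otimes\bar U$, these two projections together equal the projection onto $|\Phi\rangle^{HA'}|\Phi\rangle^{RR'}$. By entanglement swapping, this leaves $d^{-2}\Phi_d$ on $AH'$. Therefore
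$$
\upsilon_p(\mathcal N\otimes\Omega)\ge d^{-2}\|(\mathcal N\otimes\Psi)(\Phi_d)\|_p .\tag{8}
$$

*Step 4: the partner alone.* Put $q=2p$ and $\nu=\nu_p(\Psi)$. A Stinespring dilation gives matrices $X(v)=\sum v_iX_i$ with $\Psi(vv^\dagger)=X(v)X(v)^\dagger$. Thus $\|X(v)\|_q^2\le\nu\|v\|^2$.

Let $V:R'\to E\otimes E'$ dilate an arbitrary channel $\Lambda$, and let $m=\dim R$. Regard the unit vectors
$$
M_i=m^{-1/2}\sum_lU_i|l\rangle\otimes V|l\rangle
$$
as matrices across the cut $FE:GE'$. Then
$$
\|(\Omega\otimes\Lambda)(\Phi_m)\|_p=\frac1d\Big\|\sum_iX_i\otimes M_i\Big\|_q^2 .
$$

Fix an integer $s$. Let $P$ project onto the span of the top $s$ left singular vectors of all the $M_i$, and define $Q$ likewise on the right. Both have rank at most $ds$. The matrices $(I-P)M_i$ and $M_i(I-Q)$ have $2$-norm at most $1$ and operator norm at most $s^{-1/2}$. Hence
$$
\|M_i-PM_iQ\|_q\le2s^{1/q-1/2}.
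$$

Let $c_{abi}=\langle\xi_a\otimes\zeta_b,M_i\rangle$ be the entries of $PM_iQ$ in orthonormal bases. Reshaping $\bar\xi_a$ and $\bar\zeta_b$ gives Hilbert–Schmidt orthonormal families $\alpha_a:F\to E$ and $\beta_b:G\to E'$ with
$$
c_{abi}=m^{-1/2}\operatorname{Tr}[V^T(\alpha_a\otimes\beta_b)U_i].
$$
We have $\|V\|_2=\sqrt m$. For any unit vector $(\chi_{abi})$, the Cauchy–Schwarz inequality and (7) therefore give
$$
\Big|\sum\chi_{abi}c_{abi}\Big|^2\le\Big\|\sum\chi_{abi}(\alpha_a\otimes\beta_b)U_i\Big\|_2^2\le\frac1d+\eta\Big(\sum|\chi_{abi}|\Big)^2\le\frac1d+\eta d^3s^2 .
$$
So $\sum|c_{abi}|^2\le\frac1d+\eta d^3s^2$.

Block matrices satisfy $\|[T_{ab}]\|_q^2\le\sum\|T_{ab}\|_q^2$. This follows from the triangle inequality for $\|\cdot\|_p$, applied to rows and then to columns. With $T_{ab}=\sum_ic_{abi}X_i$, we conclude that
$$
\upsilon_p(\Omega)\le\frac\nu d\Big[\Big(\frac1d+\eta d^3s^2\Big)^{1/2}+2ds^{1/q-1/2}\Big]^2 .
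$$
Taking $s$ large and then $\eta$ small brings the right side arbitrarily close to $\nu/d^2$. Together with (8), this proves the proposition. $\blacksquare$

Write $\mathbb E_v$ for the uniform average over unit vectors, and put $\omega_\Psi=d\,(\Gamma_t\otimes\Psi)(\Phi_d)$.

**Corollary 8** (An equivalent inequality). *For $d\ge3$, the channel $\Gamma_t$ is strongly multiplicative at $p$ if and only if every CP map $\Psi$ satisfies*
$$
\frac1d\operatorname{Tr}\omega_\Psi^p\le\mathbb E_v\operatorname{Tr}\Psi(vv^\dagger)^p .\tag{9}
$$

*Proof.* If (9) holds, Proposition 7 gives $\hat\upsilon_p\le d^{1/p-1}\le\upsilon_p$.

For the converse, take a Haar-equidistributed sequence of unitaries $U_j$. Apply Proposition 7 to $\bigoplus_{j\le N}\Psi(U_j\cdot U_j^\dagger)$. By covariance of $\Gamma_t$, each summand contributes equally to the numerator. By equicontinuity, $N^{-1}\sum_j\operatorname{Tr}\Psi(U_jvv^\dagger U_j^\dagger)^p$ converges to its Haar average uniformly in $v$. Thus
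$$
\|(\Gamma_t\otimes\Psi)(\Phi_d)\|_p^p\le\hat\upsilon_p(\Gamma_t)^p\;\mathbb E_v\operatorname{Tr}\Psi(vv^\dagger)^p .\tag{10}
$$

Suppose $\hat\upsilon_p=\upsilon_p$, and let $\Psi$ be an optimal channel $\Lambda$. Then (10) forces $\Lambda$ to send every pure state to a pure state. The range of its Stinespring isometry consists of product vectors, so these vectors share a factor. Hence $\Lambda$ is constant or isometric.

For $d\ge3$ the eigenvalues $(1-t\pm td)/d^2$ of the Choi state of $\Gamma_t$ are at most $1/d$. In either case, then, $\upsilon_p=d^{1/p-1}$, and (10) becomes (9). $\blacksquare$

### B. Explicit upper bound

For $B>0$ and Hermitian $K$, let $h(s)=\operatorname{Tr}|B+sK|^p$ and set
$$
R_B(K)=h(1)-h(0)-h'(0),\qquad Q_B(K)=\frac{h''(0)}{p(p-1)} .
$$
In an eigenbasis of $B$, we have $Q_B(K)=\sum_{a,b}w_{ab}|K_{ab}|^2$. The weight $w_{ab}$ is the divided difference of $x^{p-1}/(p-1)$ at the $a$th and $b$th eigenvalues.

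**Lemma 9** (Two-sided remainder bound). *Let $-B\le K\le yB$ with $y>0$. For $p\ge2$,*
$$
(p-1)\,Q_B(K)\le R_B(K)\le\frac{\varphi_p(y)}{y^2}\,Q_B(K).
$$
*For $p\le2$ both inequalities are reversed.*

*Proof.* The positive parts of $-B-K$ and $K-yB$ vanish. So the measure of Lemma 1 is concentrated on $\{-b\le k\le yb\}$. Let $m$ be the image of $b^p\,d\mu$ under $k/b$. This is a finite measure on $[-1,y]$, and $h(s)=\int|1+sx|^p\,dm$. Thus $R_B(K)=\int\varphi_p\,dm$ and $Q_B(K)=\int x^2\,dm$.

On $[-1,\infty)$, the function
$$
\frac{\varphi_p(x)}{x^2}=p(p-1)\int_0^1(1-u)(1+ux)^{p-2}\,du
$$
is nondecreasing for $p\ge2$ and nonincreasing for $p\le2$. Its value at $-1$ is $p-1$. $\blacksquare$

**Proposition 10** (Sufficient conditions). *Let $d\ge3$ and $y=|t|(d+1)$. Then $\Gamma_t$ is strongly multiplicative at $p$ in each of the following cases:*

*(i) $p\ge2$ and $\varphi_p(y)\le(p-1)(d+1)$;*

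*(ii) $p\le2$ and $d\ge8$.*

*Proof.* We verify (9). Put $B=\Psi(I)/d$ and restrict to its support. Define
$$
S=\sum_{i,j}|j\rangle\langle i|\otimes\Psi(|i\rangle\langle j|),\qquad K=S-I\otimes B,\qquad K_v=\langle v|K|v\rangle .
$$
Then
$$
\omega_\Psi=I\otimes B+tK,\qquad\Psi(vv^\dagger)=B+K_v,\qquad\operatorname{Tr}_AK=0,\qquad\mathbb E_vK_v=0 .
$$
The linear terms therefore vanish on both sides of (9). It remains to show
$$
\frac1dR_{I\otimes B}(tK)\le\mathbb E_vR_B(K_v).\tag{11}
$$

For a traceless $d\times d$ matrix $Z$, we have $\mathbb E_v|\langle v|Z|v\rangle|^2=\|Z\|_2^2/(d(d+1))$. Apply this to each block of $K$ in an eigenbasis of $B$. This gives
$$
\frac1dQ_{I\otimes B}(K)=(d+1)\,\bar Q,\qquad\bar Q:=\mathbb E_vQ_B(K_v)\ge0 .
$$

The operator $S$ is the image of the flip under $\mathrm{id}\otimes\Psi$, so $\pm S\le d\,I\otimes B$. Together with $\omega_\Psi\ge0$ and $0\le\Psi(vv^\dagger)\le dB$, this yields
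$$
-I\otimes B\le tK\le y\,I\otimes B,\qquad-B\le K_v\le(d-1)B .
$$

In case (i), Lemma 9 bounds the left side of (11) above by $\varphi_p(y)\bar Q/(d+1)$. (For $t=0$ that side is zero.) It bounds the right side below by $(p-1)\bar Q$, and (11) follows.

In case (ii), we use $|t|\le1/(d-1)$. The corresponding bounds are
$$
\frac{(p-1)(d+1)}{(d-1)^2}\bar Q\qquad\text{and}\qquad\frac{\varphi_p(d-1)}{(d-1)^2}\bar Q .
$$
The first is at most the second if $d^{p-1}\ge2p-1$. This holds because $d^{p-1}\ge1+(p-1)\ln d$ and $\ln8>2$. $\blacksquare$

### C. Explicit lower bounds

**Proposition 11** (Two test maps). *Let $d\ge3$.*

*(i) If $t<0$, $y=|t|(d+1)$, and*
$$
(1+y)^p+(d^2-1)\Big(1-\frac y{d^2-1}\Big)^p>d^2\Big(\frac d{d-1}\Big)^{p-1},
$$
*then $\Gamma_t$ is not strongly multiplicative at $p$.*

*(ii) For $d=3$, the channel $\Gamma_{\rm WH}$ is not strongly multiplicative at any $1<p<2$.*

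*Proof.* (i) Take $\Psi=\mathcal W$, as in the example of Werner and Holevo [3]. The right side of (9) is $d-1$. We have $S=I-d\,\Phi_d$ and $B=\frac{d-1}dI$. So $\omega_\Psi$ has the eigenvalue $\frac{d-1}d(1+y)$ once, and the eigenvalue $\frac{d-1}d(1-\frac y{d^2-1})$ with multiplicity $d^2-1$. The hypothesis is exactly the failure of (9).

(ii) Take $\Psi(X)=\langle1|X|1\rangle$. Then (9) reads
$$
\frac{2^{1-p}}3\le\frac2{(p+1)(p+2)} .
$$
The function $\ln[(p+1)(p+2)/(3\cdot2^p)]$ is strictly concave and vanishes at $p=1$ and $p=2$. So (9) fails in between. $\blacksquare$

Define $p_d^-$ and $p_d^+$ as the roots larger than $1$ of, respectively,
$$
f_-(p)=\varphi_p\Big(\frac{d+1}{d-1}\Big)-(p-1)(d+1),\qquad f_+(p)=2^p+(d^2-1)\Big(\frac{d-2}{d-1}\Big)^p-d(d-1).
$$
Both functions are strictly convex, vanish at $p=1$, and tend to infinity. At $p=2$ they are nonpositive, and they vanish there when $d=3$. So the roots are unique and at least $2$.

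**Theorem 12** (Threshold for strong multiplicativity). *Let $d\ge3$ and $1<p<\infty$.*

*(a) Every $\Gamma_t$ is strongly multiplicative for $2\le p\le p_d^-$. If $d\ge8$, this extends to $1<p\le p_d^-$.*

*(b) $\Gamma_{\rm WH}$ is not strongly multiplicative for any $p>p_d^+$.*

*(c) As $d\to\infty$, both $p_d^-$ and $p_d^+$ equal $\log_2d+\log_2\log_2d+o(1)$.*

*(d) For $d=3$, $\Gamma_{\rm WH}$ is strongly multiplicative if and only if $p=2$.*

*Proof.* Part (a) is Proposition 10, because $y\le\frac{d+1}{d-1}$ and $\varphi_p$ increases on $[0,\infty)$. Part (b) is Proposition 11(i) at $y=\frac{d+1}{d-1}$, where the hypothesis reads $f_+(p)>0$.

For (c), fix $\epsilon\ne0$ and put $p=\log_2d+\log_2\log_2d+\epsilon$. Then
$$
f_\pm(p)=(1+o(1))\,2^p-(1+o(1))\,pd=(2^\epsilon-1+o(1))\,d\log_2d .
$$
For large $d$ this has the sign of $\epsilon$.

Part (d) follows from $p_3^-=p_3^+=2$ and Proposition 11(ii). $\blacksquare$

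For example, $[p_d^-,p_d^+]$ lies inside $[2.68,2.88]$ for $d=4$, inside $[4.89,5.18]$ for $d=10$, and inside $[9.64,9.72]$ for $d=100$.

**Remark 13.** For $d=3$, the Choi state of $\Gamma_{\rm WH}$ is purified by the totally antisymmetric vector of three qutrits. So part (d) concerns the antisymmetric two-qutrit state. Among the orders $1<p<\infty$, its Rényi entanglement of purification is additive with every other state exactly at $p=2$.

## IV. The General Criterion away from $p=2$

**Theorem 14** (Scope of the criterion). *(a) Every CP map satisfying (1) is strongly multiplicative at $p=2$.*

*(b) For every $p\in(1,\infty)$ with $p\ne2$, there is a channel $\mathcal N$ satisfying (1) with $\upsilon_p(\mathcal N^{\otimes2})>\upsilon_p(\mathcal N)^2$.*

*Proof.* (a) Let $\nu_2(\Psi)=1$ and $\sigma=(\mathrm{id}\otimes\Psi)(\Phi_d)$. Put $\alpha=\operatorname{Tr}\sigma^2$ and $\beta=\operatorname{Tr}\sigma_E^2$. Condition (1) gives $\|\mathcal N(\sigma)\|_2^2=a\alpha+b\beta$.

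We have $\beta\le1$ by convexity. Also $\alpha\le1$, since $\|\Psi(|i\rangle\langle j|)\|_2\le\|X_i\|_4\|X_j\|_4\le1$ in the notation of Proposition 7. Finally,
$$
\alpha+\beta=\frac{d+1}d\,\mathbb E_v\|\Psi(vv^\dagger)\|_2^2\le1+\frac1d .
$$
Hence $a\alpha+b\beta\le\max\{a+b/d,\,a/d+b\}$. Proposition 7 and (2) give the claim.

(b) Let $\mathcal M_1$ be the qutrit Werner–Holevo channel. By Theorem 12(d) and Proposition 7, some channel $\mathcal M_2$ satisfies
$$
\upsilon_p(\mathcal M_1\otimes\mathcal M_2)>\upsilon_p(\mathcal M_1)\upsilon_p(\mathcal M_2).
$$
Let $\mathcal M$ measure which of two orthogonal input spaces is occupied, and then apply $\mathcal M_1$ or $\mathcal M_2$ with orthogonal outputs. Let $w_i$ be the relative dimensions of the two input spaces. The diagonal input blocks can be optimized independently, so
$$
\upsilon_p(\mathcal M)^p=\sum_iw_i^p\,\upsilon_p(\mathcal M_i)^p,\qquad\upsilon_p(\mathcal M^{\otimes2})^p=\sum_{i,j}(w_iw_j)^p\,\upsilon_p(\mathcal M_i\otimes\mathcal M_j)^p .
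$$
Thus $\upsilon_p(\mathcal M^{\otimes2})>\upsilon_p(\mathcal M)^2$.

It remains to enforce (1). Put $\mathcal M_U=\mathcal M(U\cdot U^\dagger)$. By Schur's lemma, the Haar average of $\mathcal M_U^\dagger\circ\mathcal M_U$ has the form $a\,\mathrm{id}+b\operatorname{Tr}[\cdot]I$. It is positive semidefinite and CP, so $a,b\ge0$. By Carathéodory's theorem it is a finite average over unitaries $U_j$ with weights $q_j>0$.

For positive integers $k_j$, define the channel
$$
\mathcal N(X)=c\bigoplus_j\sqrt{q_j}\;\mathcal M_{U_j}(X)\otimes\frac{I_{k_j}}{\sqrt{k_j}},\qquad c^{-1}=\sum_j\sqrt{q_jk_j}.
$$
Since $I_k/\sqrt k$ has unit $2$-norm, $\mathcal N$ satisfies (1) for every choice of the $k_j$. With $r_j=c\sqrt{q_j}\,k_j^{1/p-1/2}$,
$$
\upsilon_p(\mathcal N)^p\le\Big(\sum_jr_j^p\Big)\upsilon_p(\mathcal M)^p,\qquad\upsilon_p(\mathcal N^{\otimes2})\ge r_1^2\,\upsilon_p(\mathcal M^{\otimes2}).
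$$
If $p<2$, let $k_1\to\infty$ with the other $k_j$ fixed. If $p>2$, fix $k_1$ and let all the others tend to infinity. In both cases $r_1^p/\sum_jr_j^p\to1$, so the violation passes to $\mathcal N$. $\blacksquare$

## V. Discussion and Open Problems

The two multiplicativity theorems of [1] behave differently away from $p=2$. The general criterion does not extend to any other order in $(1,\infty)$. The theorem for $\Gamma_t$ extends to orders linear in the dimension, but not to all orders.

For large $d$, the Werner–Holevo channel also separates the two notions of multiplicativity. In the range $p_d^+<p\le d/4$, it is multiplicative under tensor powers but not with every partner.

The main open problem is the threshold for tensor powers of $\Gamma_{\rm WH}$. For $d\ge9$ we have placed it between $d/4$ and $d^2\ln(2d^2)$. Theorem 6 gives no bound on the number of copies needed for a violation.

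For strong multiplicativity, the narrow interval $(p_d^-,p_d^+]$ is undecided when $d\ge4$. We also leave open the orders $p<2$ for $\Gamma_{\rm WH}$ when $4\le d\le7$. The violating partners come from a probabilistic construction, and explicit small ones would be of interest. Finally, one may ask for the corresponding thresholds for the depolarizing channel.

## Appendix A: The Scalar Inequality

**Lemma 15.** *If $2\le p\le d/4$ and $-\frac1{d-1}\le t\le\frac1{d+1}$, then $\varphi_p(tx)\le\varphi_p(x)/(d+1)$ for all real $x$.*

*Proof.* The function $\varphi_p$ is convex and vanishes at $0$. So it suffices to treat the two endpoint values of $t$, and $t=1/(d+1)$ is immediate.

Put $\delta=1/(d-1)$, $\beta=(d+1)\delta^2\le1$, and $f(x)=\varphi_p(x)-(d+1)\varphi_p(-\delta x)$. Then $f(0)=f'(0)=0$ and
$$
\frac{f''(x)}{p(p-1)}=|1+x|^{p-2}-\beta|1-\delta x|^{p-2}.
$$
This is nonnegative for $x\ge0$, so $f\ge0$ there.

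For $x=-s<0$, put $\kappa=\beta(1+2\delta)^{p-2}$. Since $p\le d/4$,
$$
(1+2\delta)^{p-2}\le e^{1/2}<2,\qquad4(p-1)\beta\le\frac{(d-4)(d+1)}{(d-1)^2}\le1 .
$$
Hence $\kappa\le\frac1{2(p-1)}$. For $0\le s\le2$,
$$
\int_0^s|1-u|^{p-2}\,du\ge\frac s{2(p-1)}\ge\kappa s\ge\beta\int_0^s(1+\delta u)^{p-2}\,du,
$$
so $f'(-s)\le0$. For $s\ge2$ we have $1+\delta s\le(1+2\delta)(s-1)$, so $f''(-s)\ge0$. Thus $f'\le0$ on the whole negative axis, and $f\ge0$. $\blacksquare$

## Appendix B: A Subsystem Hidden from Product Operators

This is a standard concentration argument of the kind used in [17].

**Lemma 16.** *For every $d$ and $\eta>0$, and every sufficiently large multiple $k$ of $d$, some unitary $U:\mathbb C^d\otimes\mathbb C^{k^2/d}\to\mathbb C^k\otimes\mathbb C^k$ satisfies (7).*

*Proof.* By the singular value decomposition, it suffices to consider $\alpha$ and $\beta$ of rank one. Let $Z_{ij}=(|i\rangle\langle j|-\delta_{ij}I/d)\otimes I$, which is a traceless contraction. For fixed unit vectors $f,g,f',g'$, the function
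$$
U\mapsto\langle f\otimes g|\,UZ_{ij}U^\dagger\,|f'\otimes g'\rangle
$$
has Haar mean zero and is $2$-Lipschitz in the Hilbert–Schmidt metric.

A real $1$-Lipschitz function on $\mathrm U(N)$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cN\epsilon^2}$, where $c>0$ is universal [18, Ch. 5]. So our function exceeds $\eta/2$ in modulus with probability at most $4e^{-c'\eta^2k^2}$.

The unit sphere of $\mathbb C^k$ has a $\frac18$-net of size at most $17^{2k}$. Take a union bound over $i,j$ and all quadruples of net points. For large $k$, some $U$ keeps all these values at most $\eta/2$ in modulus.

Let $M$ be the supremum of the modulus over all unit vectors. Replacing the four vectors by net points one at a time gives $M\le\eta/2+4M/8$. Hence $M\le\eta$. $\blacksquare$
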